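# Tangent Excess and the Cubic Cost of Convexified Barrier Descent for Nonconvex QCQPs

Claude

*Autonomous unpublished manuscript*

## Abstract

At a regular solution of a nonconvex quadratically constrained quadratic program (QCQP), componentwise convexification has a local iteration cost that is linear in the tangent excess. We determine its worst-case cost along a central arc. Consider a linear objective, $m$ quadratic inequalities and fixed convexifying corrections. Suppose that the excess is at most $\kappa$ along an arc of nondegenerate barrier minimizers, and put $K=1+\kappa$. Started on the arc, a convexified Newton method reduces the barrier parameter by the factor $e^{-L}$ in $O(K^3\sqrt m\,L)$ steps. Its trajectory is covered by $O(1+K\sqrt m\,L)$ convex inner models. Both orders are optimal when $K$ exceeds a constant and $m$ and $L$ exceed a constant multiple of $\log K$. The cubic lower bound applies to strictly feasible iterations with nonincreasing objective, step lengths at most one and safeguarded multipliers. It allows arbitrary barrier parameters, requires no proximity to the arc, and holds with the least valid corrections. Exact-Hessian Newton steps follow the same arcs in $O(K^2\sqrt m\,L)$ iterations.

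**Keywords:** nonconvex QCQP, tangent excess, difference-of-convex programming, interior-point methods, iteration lower bounds

**MSC Classification:** 90C26, 90C51, 90C60

## 1 Introduction

The local rate of a convexified barrier method can understate its cost by two powers of the tangent excess. We prove an iteration bound that holds along a whole central arc, and construct QCQPs on which its order cannot be improved by feasible descent with convexified Newton steps.

Akoa [1] convexifies each quadratic component with a reusable positive semidefinite correction and inserts the corrections into an interior-point Newton matrix. At a regular Karush–Kuhn–Tucker (KKT) point, the tangent excess $\kappa_*$ compares added and original curvature on the active tangent space. That paper bounds $\kappa_*$ from below and obtains the local factor $\kappa_*/(1+\kappa_*)$. Each additional digit therefore costs on the order of $1+\kappa_*$ iterations. Its global theorem for the barrier algorithm gives stationary accumulation points, without an iteration count.

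The same curvature ratio is defined at every nondegenerate barrier minimizer. Suppose that it is at most $\kappa$ along an arc of such minimizers, and put $K=1+\kappa$. We analyze the following method, where $t$ is the reciprocal barrier parameter and $m$ is the number of inequalities.

**Algorithm 1. Convexified short steps**

1. Start on the arc and keep all corrections fixed.
2. Take one full Newton step for the convexified barrier problem.
3. Multiply $t$ by $1+\theta/(K^3\sqrt m)$, where $\theta$ is a small absolute constant, and return to Step 2.

Multiplying the local cost by the classical convex bound would suggest that $K\sqrt m\,L$ steps suffice to increase $t$ by the factor $e^L$. This is the correct worst-case number of convex models. The number of convexified Newton steps is larger.

| Quantity | Sufficient on every arc | Necessary on one family |
|---|---|---|
| Convex inner models or feasible segments | $O(1+K\sqrt m\,L)$ | $\Omega(K\sqrt m\,L)$ |
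| Convexified Newton steps | $O(K^3\sqrt m\,L)$ | $\Omega(K^3\sqrt m\,L)$ |

The lower bounds concern reduction of the objective gap by $e^{-L}$, which on this family corresponds to increasing $t$ by $e^L$. They require $K$ above a constant, and $m$ and $L$ above a constant multiple of $\log K$. The first applies to every method that moves along feasible segments. The second applies to strictly feasible convexified Newton iterations with nonincreasing objective, step lengths at most one, and multipliers within a fixed factor of their barrier values. Its barrier parameters may be chosen with full knowledge of the instance. Exact Hessians need only $O(K^2\sqrt m\,L)$ steps, so convexification loses a factor of at least order $K$ on this family.

Convex inner approximation goes back to Marks and Wright [9]. The local rate formula comes from the analysis of majorization–minimization [7] and sequential convex programming [10]. For convex problems, short-step path following takes $O(\sqrt m\,L)$ iterations [11, 14], and Nesterov and Todd [12] relate such counts to length in the barrier metric. Our upper bound follows this approach. The excess plays a role similar to the handicap in the $O((1+\kappa)\sqrt m\,L)$ bound for $P_*(\kappa)$ linear complementarity problems [8]. For general nonconvex constraints, Hinder and Ye [6] find a $\mu$-approximate Fritz John point with $O(\mu^{-7/4})$ trust-region subproblems, without assuming a central arc. Barrier bounds for nonconvex objectives over convex cones appear in [5].

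Lower bounds for linear programming include the long-step analysis of Todd and Ye [15], redundant Klee–Minty constructions [4], and counts of segments in a neighborhood of the central path [2, 3]. We borrow repeated constraints and segment counting from this literature. We also use repeated squaring, as in Khachiyan's example; see [13]. The contribution here is the sharp joint dependence on excess, constraint count and accuracy, together with the mechanism that forces the third power.

## 2 Componentwise convexification along a central arc

Consider

$$\min_{x\in\mathbb R^n} f(x)=c^Tx\quad\text{subject to}\quad g_i(x)\le0\quad(i=1,\dots,m),\tag{1}$$

where $g_i$ is quadratic with Hessian $Q_i$. A quadratic objective can be moved to a constraint, and affine equalities can be eliminated. Quadratic equalities are not considered.

Fix corrections $M_i\succeq0$ with $P_i=Q_i+M_i\succeq0$. The *convex inner model* at $x$ is

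$$\mathcal M(x)=\{x+h:\ g_i(x)+\nabla g_i(x)^Th+\tfrac12h^TP_ih\le0\ \text{ for all }i\}.$$

It is a convex subset of the feasible set, and it contains $x$ when $x$ is feasible.

Write $s_i=-g_i$. At strictly feasible points, define

$$\phi_t=tf-\sum_i\log s_i,\qquad H=\nabla^2\phi_t,\qquad E=\sum_i\frac{M_i}{s_i},$$

$$B=H+E=\sum_i\left(\frac{\nabla g_i\nabla g_i^T}{s_i^2}+\frac{P_i}{s_i}\right).$$

The matrices $H$, $E$ and $B$ do not depend on $t$. We write $\|v\|_W=(v^TWv)^{1/2}$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

### 2.1 Barrier excess and tangent excess

A *central arc* is a $C^1$ curve $z(t)$ of strictly feasible points, defined on an interval of positive $t$, with

$$\nabla\phi_t(z(t))=0,\qquad H(z(t))\succ0.$$

Its *excess* at $t$ is the largest eigenvalue of $H^{-1}E$ at $z(t)$. The excess is at most $\kappa$ exactly when

$$B(z(t))\preceq KH(z(t)),\qquad K=1+\kappa.\tag{2}$$

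We impose (2) only on the arc. The next statement identifies its limit with the quantity studied in [1].

**Proposition 2.1 (Limit of the excess)** *Let a central arc satisfy $z(t)\to x_*$ and $\lambda_i(t):=1/(ts_i(z(t)))\to\lambda_{i,*}$ as $t\to\infty$. Assume that the active gradients at $x_*$ are independent and that their multipliers are positive. Let $Z$ be an orthonormal basis of the active tangent space, assumed nonzero. Set*

$$H_T=\sum_i\lambda_{i,*}Z^TQ_iZ,\qquad E_T=\sum_i\lambda_{i,*}Z^TM_iZ,$$

*and assume $H_T\succ0$. Then the excess tends to $\kappa_*=\lambda_{\max}(H_T^{-1}E_T)$.*

*Proof* Along the arc,

$$H/t=\sum_i\lambda_iQ_i+\sum_it\lambda_i^2\,\nabla g_i\nabla g_i^T.$$

The coefficient $t\lambda_i^2$ tends to zero for inactive constraints and to infinity for active ones. Let $A(t)$ have as rows the gradients at $z(t)$ of the constraints active at $x_*$. By the Schur complement formula, $(H/t)^{-1}$ is the upper left block of the inverse of

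$$\begin{bmatrix}\sum_i\lambda_{i,*}Q_i+o(1)&A(t)^T\\A(t)&-\operatorname{diag}(1/(t\lambda_i^2))\end{bmatrix}.$$

This matrix tends to the nonsingular KKT matrix, whose inverse has upper left block $ZH_T^{-1}Z^T$. Hence $H^{-1}E\to ZH_T^{-1}Z^T\sum_i\lambda_{i,*}M_i$. The limit has the same nonzero eigenvalues as $H_T^{-1}E_T$. □

### 2.2 Stability of persistent models

**Lemma 2.2 (Variation of the Newton matrices)** *There is an absolute constant $C$ with the following property. Let $x$ be strictly feasible with $H(x)\succ0$, and let $\beta=\|h\|_{B(x)}\le1/4$. Then $x+h$ is strictly feasible and belongs to $\mathcal M(x)$. For both $W=H$ and $W=B$,*

$$-C\beta B(x)\preceq W(x+h)-W(x)\preceq C\beta B(x).$$

*Proof* Divide $g_i$ and $M_i$ by $s_i(x)$. This changes none of $H$, $B$ and $\mathcal M$, and makes all slacks at $x$ equal to one. The three matrices $\sum_i\nabla g_i(x)\nabla g_i(x)^T$, $\sum_iP_i$ and $\sum_iM_i$ are then bounded above by $B(x)$. For the last one, this uses $H(x)\succ0$.

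Each model constraint at $x+h$ is at most $-1+\beta+\beta^2/2<0$. Also,

$$|s_i(x+h)-1|\le\beta+\beta^2/2\le2\beta\le1/2.$$

Fix $v$ with $\|v\|_{B(x)}=1$. Cauchy–Schwarz gives

$$\sum_i|v^TQ_ih|\le\sum_i\big(\|v\|_{P_i}\|h\|_{P_i}+\|v\|_{M_i}\|h\|_{M_i}\big)\le2\beta.$$

The vector $(\nabla g_i^Tv/s_i)_i$ has Euclidean norm at most one at $x$. By the last two estimates, it changes by $O(\beta)$ between $x$ and $x+h$, and so does its squared norm. The sums $\sum_iv^TP_iv/s_i$ and $\sum_iv^TM_iv/s_i$ have nonnegative terms and are at most one at $x$. They also change by $O(\beta)$. These three quantities make up $v^THv$ and $v^TBv$. □

Fix $\rho\in(0,1/4]$ with $C\rho\le1/5$. For a point $z$ on an arc satisfying (2), put

$$U(z)=\{x:\|x-z\|_{B(z)}\le\rho/K\}.$$

For $x\in U(z)$ and $W\in\{H,B\}$, the lemma gives

$$\tfrac45W(z)\preceq W(x)\preceq\tfrac54W(z),\qquad B(x)\preceq2KH(x).\tag{3}$$

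**Lemma 2.3 (Speed of the arc)** *On a central arc satisfying (2), with all matrices evaluated at $z(t)$,*

$$\|tc\|_{B^{-1}}\le\sqrt m,\qquad\|tc\|_{H^{-1}}\le\sqrt{Km},\qquad\|tz'(t)\|_B\le K\sqrt m.$$

*Proof* Stationarity gives $|tc^Tv|=|\sum_i\nabla g_i^Tv/s_i|\le\sqrt m\,\|v\|_B$ for every $v$. This is the first bound, and (2) gives the second. Differentiating stationarity yields $Hz'=-c$. Thus $\|tz'\|_B\le\sqrt K\,\|tz'\|_H=\sqrt K\,\|tc\|_{H^{-1}}$. □

## 3 Convexified path following

### 3.1 Admissible iterations

A *feasible chain* is a sequence whose consecutive points are joined by feasible segments. Any sequence with a feasible start and $x_{k+1}\in\mathcal M(x_k)$ is a feasible chain, even if the corrections change between steps.

For positive weights $w$, put

$$B_w=\sum_iw_i\left(\frac{\nabla g_i\nabla g_i^T}{s_i^2}+\frac{P_i}{s_i}\right).$$

Given $\chi\ge1$, a *$\chi$-admissible run* is a strictly feasible sequence such that

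$$B_{w_k}(x_k)(x_{k+1}-x_k)=-\alpha_k\nabla\phi_{t_k}(x_k),\qquad f(x_{k+1})\le f(x_k),\tag{4}$$

for some $t_k>0$, $\alpha_k\in[0,1]$ and $w_k\in[1/\chi,\chi]^m$. These parameters are otherwise unrestricted.

Equation (4) is the condensed primal–dual step with the matrix of [1, equation (18)], when the slacks equal $-g(x)$ and there is no objective correction or diagonal shift. The correspondence is $t=1/\mu$ and $w_i=\lambda_is_i/\mu$. The bounds on $w_i$ have the form of the multiplier safeguard (S4) in [1]. Algorithm 1 uses $w_k=\mathbf 1$ and $\alpha_k=1$.

### 3.2 An iteration bound along the arc

The following theorem treats convexified and exact Hessians together.

**Theorem 3.1 (Path following under bounded excess)** *There is an absolute constant $\theta\in(0,1)$ with the following property. Let $z$ be a central arc on $[t_0,T]$ satisfying (2). Choose either $(W,\Gamma)=(B,K)$ or $(W,\Gamma)=(H,1)$, and set*

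$$\gamma=\frac{\theta}{\Gamma K^2\sqrt m},\qquad t_k=(1+\gamma)^kt_0,$$

$$x_0=z(t_0),\qquad x_{k+1}=x_k-W(x_k)^{-1}\nabla\phi_{t_k}(x_k).$$

*Let $N$ be the last index with $t_N\le T$, so that $N=O(\Gamma K^2\sqrt m\log(T/t_0))$. Then $x_0,\dots,x_N$ are well defined and strictly feasible, and the following hold.*

*(i) $\|x_k-z(t_k)\|_{B(z(t_k))}\le1/(8K)$ and $|f(x_k)-f(z(t_k))|\le\sqrt m/t_k$.*

*(ii) The objective values are nonincreasing.*

*(iii) $x_j\in\mathcal M(x_k)$ whenever $k\le j\le\min\{N,k+\lceil\Gamma K\rceil\}$.*

*In particular, $O(1+K\sqrt m\log(T/t_0))$ convex inner models cover the polygonal trajectory. For $W=B$, the run is $1$-admissible.*

*Proof* Put $\eta=\theta/\Gamma$, $z_k=z(t_k)$, $H_k=H(x_k)$ and $W_k=W(x_k)$. Define the step and a comparison vector by

$$d_k=-W_k^{-1}\nabla\phi_{t_k}(x_k),\qquad\pi_k=-\gamma t_kH_k^{-1}c.$$

We prove by induction that

$$\|x_k-z_k\|_{B(z_k)}\le\frac{\rho}{2K},\qquad\|d_k-\pi_k\|_{H_k}\le\|\pi_k\|_{H_k}.\tag{5}$$

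Both inequalities hold for $k=0$, because $d_0=0$. Assume them for some $k<N$. All implied constants below are independent of $\theta$, which is taken sufficiently small.

*Size of the step.* By (3) and Lemma 2.3, $\|\pi_k\|_{H_k}\le2\eta K^{-3/2}$. Consequently,

$$\|d_k\|_{H_k}\le4\eta K^{-3/2},\qquad\max\{\|d_k\|_{B(x_k)},\|d_k\|_{B(z_k)}\}\le6\eta/K.\tag{6}$$

For $t\in[t_k,t_{k+1}]$, as long as the arc remains in $U(z_k)$, the same two results give

$$\|z(t)-z_k\|_{B(z_k)}\le2K\sqrt m\,\gamma=2\eta/K.$$

If $2\theta<\rho$, the arc therefore cannot leave $U(z_k)$ on this interval. It follows that

$$\|x_{k+1}-z_{k+1}\|_{B(z_{k+1})}\le\sqrt{5/4}\,(\rho/2+8\eta)/K\le\rho/K.$$

Thus $x_{k+1}\in U(z_{k+1})$, and $d_{k+1}$ and $\pi_{k+1}$ are defined.

*The second inequality in (5).* Use linear coordinates in which $H_k=I$. Then $I\preceq W_k\preceq2\Gamma I$ and $\pi_k=-\gamma t_kc$. Let $\overline H$ be the average of $H$ on $[x_k,x_{k+1}]$. Lemma 2.2 at $x_k$, together with (6) and $B(x_k)\preceq2KI$, gives

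$$\overline H=I+O(\eta),\qquad H_{k+1}=I+O(\eta),\qquad W_{k+1}=W_k+O(\eta)$$

in operator norm. Since $\|W_{k+1}^{-1}\|\le2$, we also have $W_{k+1}^{-1}W_k=I+O(\eta)$. The gradients satisfy the exact identity

$$-W_{k+1}d_{k+1}=-W_kd_k+\overline Hd_k-\pi_k.$$

Using $\|d_k\|\le2\|\pi_k\|$ and $\gamma\le\eta$, we obtain

$$d_{k+1}=d_k-W_k^{-1}(d_k-\pi_k)+O(\eta\|\pi_k\|),\qquad\pi_{k+1}=\pi_k+O(\eta\|\pi_k\|).$$

Now $\|I-W_k^{-1}\|\le1-1/(2\Gamma)$. Therefore

$$\|d_{k+1}-\pi_{k+1}\|_{H_{k+1}}\le\Big(1-\frac1{2\Gamma}+O(\eta)\Big)\|\pi_k\|,\qquad\|\pi_{k+1}\|_{H_{k+1}}\ge(1-O(\eta))\|\pi_k\|.$$

Since $\eta=\theta/\Gamma$, a small absolute $\theta$ gives the second inequality at $k+1$.

*The first inequality in (5).* The derivation of (6) used only the second inequality and membership in $U(z_k)$. Hence (6) holds at $k+1$. Let $\widetilde H$ be the average of $H$ on $[z_{k+1},x_{k+1}]$. Then

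$$\widetilde H(x_{k+1}-z_{k+1})=-W_{k+1}d_{k+1}.$$

By (3), the matrices $\widetilde H$, $H_{k+1}$ and $H(z_{k+1})$ agree within a factor two, and $0\prec W_{k+1}\preceq2\Gamma H_{k+1}$. Thus

$$\|x_{k+1}-z_{k+1}\|_{H(z_{k+1})}=O(\Gamma\|d_{k+1}\|_{H_{k+1}})=O(\theta K^{-3/2}).$$

The corresponding $B(z_{k+1})$-norm is $O(\theta/K)$. This completes the induction for small $\theta$.

*Conclusions.* Statement (i) follows from (5) and Lemma 2.3. The second inequality in (5) implies $\pi_k^TH_kd_k\ge0$. This says $c^Td_k\le0$ and proves (ii).

For (iii), as long as $\|x_j-x_k\|_{B(x_k)}\le\rho$, Lemma 2.2 and (6) give $\|d_j\|_{B(x_k)}\le7\eta/K$. The sum of $\lceil\Gamma K\rceil$ such lengths is at most $14\theta\le\rho$. By induction on $j$, all the stated iterates lie within distance $\rho$ of $x_k$ in this norm. Lemma 2.2 places them in $\mathcal M(x_k)$. □

The three powers of $K$ have different sources. Measured by $B$, the arc may have length $K\sqrt m$ per unit of $\log t$. Positive curvature is guaranteed only within distance of order $1/K$ of it. A convexified step may remove only a fraction $1/K$ of the tracking error. The next section shows that these losses can occur together.

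## 4 Unavoidable iterations

At a critical point, the Hessian quadratic form is invariant under smooth changes of coordinates. We may therefore compute $H$ on a central arc in coordinates that separate the barrier. A dot denotes the derivative along a fixed vector at the point considered.

Every constraint below is convex or concave. We take $M_i=0$ for convex $g_i$ and $M_i=-Q_i$ for concave $g_i$. Every other valid correction dominates these in the Loewner order, so we call them the *least corrections*.

### 4.1 A planar example

Two variables already force the dependence on $m$ and on the accuracy.

**Proposition 4.1 (Any positive excess)** *Let $\kappa>0$, $m\ge3$ and $\kappa m\ge128$. Put $\eta=8/(\kappa m)$. Minimize $u$ subject to*

$$u^2\le y\le(1+\eta)u^2,\qquad u\ge0\quad(m-2\text{ copies}).$$

*With the least corrections, there is a central arc on $(0,\infty)$ with excess at most $\kappa$ and objective gap $(m+2)/t$. A feasible chain that starts on the arc and reduces the gap by a factor $\varepsilon\in(0,1)$ has $\Omega(\sqrt{\kappa m}\log(1/\varepsilon))$ segments.*

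*Proof* The optimal value is zero. Put $\sigma=\log u$ and $\omega=(y-u^2)/(\eta u^2)$. Up to a constant,

$$\phi_t=te^\sigma-(m+2)\sigma-\log(\omega(1-\omega)).$$

Its critical point has $u=(m+2)/t$ and $\omega=1/2$. There, the forms $H$ and $E$ are $(m+2)\dot\sigma^2+8\dot\omega^2$ and $4(1+\eta)\dot\sigma^2/\eta$. Their ratio $E/H$ is at most $8/(\eta m)=\kappa$.

If two feasible points have a feasible midpoint, then

$$\tfrac12(u^2+u'^2)\le\tfrac12(y+y')\le\tfrac14(1+\eta)(u+u')^2.$$

Hence $|u-u'|\le\sqrt\eta\,(u+u')$, which gives $u'\ge(1-2\sqrt\eta)u$. Since $2\sqrt\eta\le1/2$, the count follows. □

### 4.2 A family with prescribed excess

Let $R=2^J\ge16$ with $J$ an integer, and let $\ell\ge2$ be an integer. Set

$$\Lambda=R\sqrt\ell,\qquad\delta=\frac{3R}{5R^3-8},\qquad\text{so that}\quad\frac1{2R^2}\le\delta\le\frac1{R^2}.$$

The variables are $u,v,y,u_1,\dots,u_J$. Write $u_0=u$ and introduce the linear forms

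$$p=\Lambda u+v,\qquad q=u-\delta v.$$

Minimize $f=u$ subject to nonnegativity of

$$s_1=u+v,\quad s_2=u^2-uv+v^2,\quad s_3=q,\quad s_4=y-p^2,\quad s_5=p^2+q^2-y,\tag{7}$$

and subject to

$$u_j\le u_{j-1}^2\quad(j=1,\dots,J),\qquad u_J\ge0\quad(\ell\text{ copies}).\tag{8}$$

There are $m=J+\ell+5$ inequalities. Since $(1+\delta)u=s_3+\delta s_1$, feasible points have $u\ge0$ and strictly feasible points have $u>0$. The origin attains the optimal value zero. With the least corrections, the only nonzero matrix $P_i$ is $P_4=2\nabla p\nabla p^T$.

The constraints have separate roles. The curvatures of $s_4$ and $s_5$ nearly cancel in the true barrier Hessian. Convexification destroys this cancellation, so the Newton matrix resists changes in $p$. Lowering $u$ then tends to raise $v/u$. The product $s_1s_2=u^3+v^3$ keeps the force that can restore this ratio down to order $R^{-2}$. Finally, (8) supplies enough true curvature to keep the excess of order $R$.

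**Lemma 4.2 (The central arc of the family)** *Problem (7)–(8), with the least corrections, has a central arc on $(0,\infty)$ with excess at most $15R$. Along it,*

$$f(z(t))=\nu/t,\qquad v/u=-1/R,\qquad\nu=R(\ell+2)+6.$$

*Proof* On the strictly feasible points with all $u_j>0$, use the coordinates

$$\sigma=\log u,\qquad r=v/u,\qquad\omega=s_4/q^2,\qquad\tau_j=\log(u_j/u_{j-1}^2).$$

For $0\le j\le J$, put $n_j=2^{J-j}(\ell+2)-2$. Then $n_J=\ell$, $n_{j-1}=2n_j+2$, $\nu=n_0+8$ and

$$2^{-j}R\ell\le n_j\le2^{1-j}R\ell.\tag{9}$$

The recurrence gives

$$\ell\log u_J+2\sum_{j=0}^{J-1}\log u_j=n_0\sigma+\sum_{j=1}^Jn_j\tau_j.$$

The product of the five slacks in (7) is $u^8(1+r^3)(1-\delta r)^5\omega(1-\omega)$. Therefore

$$\phi_t=te^\sigma-\nu\sigma+V(r)-\log(\omega(1-\omega))-\sum_{j=1}^J\big(n_j\tau_j+\log(1-e^{\tau_j})\big),\tag{10}$$

where $V(r)=-\log(1+r^3)-5\log(1-\delta r)$.

At $r=-1/R$, both $3r^2/(1+r^3)$ and $5\delta/(1-\delta r)$ equal $3R/(R^3-1)$. Hence $V'(r)=0$ there, and

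$$V''(r)=-\frac{6r}{1+r^3}+\frac{9r^4}{(1+r^3)^2}+\frac{5\delta^2}{(1-\delta r)^2}\ge\frac6R.$$

Thus (10) has the critical point

$$u=\nu/t,\qquad r=-1/R,\qquad\omega=1/2,\qquad e^{\tau_j}=n_j/(n_j+1).$$

Its Hessian form is

$$\nu\dot\sigma^2+V''(-1/R)\dot r^2+8\dot\omega^2+\sum_{j=1}^Jn_j(n_j+1)\dot\tau_j^2.\tag{11}$$

This is positive definite, so these points form a central arc.

Take a direction for which (11) equals one. Then $|\dot u|/u\le(R\ell)^{-1/2}$ and $|\dot r|\le\sqrt{R/6}$. Since $\dot v/u=\dot r+r\dot\sigma$ and $R\ge16$,

$$|\dot v|\le\tfrac12\sqrt R\,u,\qquad|\dot p|\le\tfrac32\sqrt R\,u,\qquad|\dot q|\le\tfrac12\sqrt R\,u.$$

On the arc, $s_2\ge u^2$ and $s_5=q^2/2\ge u^2/2$. The contribution of (7) to the form $E$ is therefore

$$\frac{2(\dot u^2-\dot u\dot v+\dot v^2)}{s_2}+\frac{2(\dot p^2+\dot q^2)}{s_5}\le R+10R.$$

The slack of $u_{j+1}\le u_j^2$ is $u_j^2/(n_{j+1}+1)$, so this constraint contributes $n_j(\dot u_j/u_j)^2$. We have

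$$\frac{\dot u_j}{u_j}=2^j\Big(\dot\sigma+\sum_{i=1}^j2^{-i}\dot\tau_i\Big).$$

Cauchy–Schwarz, (9) and (11) give

$$\Big(\frac{\dot u_j}{u_j}\Big)^2\le4^j\Big(\frac1{R\ell}+\frac J{R^2\ell^2}\Big)\le\frac{2\cdot4^j}{R\ell}.$$

By (9), the total contribution of (8) is at most $\sum_{j<J}4\cdot2^j\le4R$. The excess is at most $15R$. □

### 4.3 Matching lower bounds

**Theorem 4.3 (Linear and cubic lower bounds)** *Let $\chi\ge1$ and $K=1+\kappa\ge640\chi^2$. Let $m\ge2\log_2K+2$ be an integer, and put $\Xi=2+K/\sqrt m$. There is a problem (1) with $m$ inequalities, at most $\log_2K$ variables and optimal value zero that has the following properties. With the least corrections, it has a central arc on $(0,\infty)$ with excess at most $\kappa$ and objective proportional to $1/t$. From any point $x_0$ on this arc:*

*(a) every feasible chain satisfies*

$$f(x_k)\ge\Xi^{-1}\Big(1-\frac{200}{K\sqrt m}\Big)^kf(x_0);$$

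*(b) every $\chi$-admissible run satisfies*

$$f(x_k)\ge\Xi^{-20\chi^2}\Big(1-\frac{10^7\chi^5}{K^3\sqrt m}\Big)^kf(x_0).$$

*Proof* Choose $R=2^J$ with $K/32<R\le K/16$, and set $\ell=m-J-5$. Then

$$R\ge20\chi^2,\qquad\ell\ge m/2,\qquad1+15R\le K.$$

Use problem (7)–(8), which has $J+3\le\log_2K$ variables. Lemma 4.2 supplies the arc. Feasibility gives $-u\le v\le u/\delta$, so

$$(\Lambda-1)u\le p\le(\Lambda+2R^2)u,\qquad\frac{\Lambda+2R^2}{\Lambda-1}\le2+\frac{4R}{\sqrt\ell}\le\Xi.\tag{12}$$

*Part (a).* Every feasible point satisfies $0\le q\le(1+\delta)u\le2p/\Lambda$. If two feasible points have a feasible midpoint, then

$$\tfrac12(p^2+p'^2)\le\tfrac12(y+y')\le\tfrac14(p+p')^2+\tfrac14(q+q')^2.$$

Thus $|p-p'|\le q+q'$, which implies $p'\ge(1-4/\Lambda)p$. Iterate this inequality and apply (12). Since $\Lambda\ge K\sqrt m/(32\sqrt2)$, part (a) follows.

*Part (b).* Put $r=v/u$, $b=20\chi^2$ and

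$$\Psi=u(\Lambda+r)^b.$$

We claim that an admissible step from any strictly feasible point with $r\ge-1/2$ satisfies

$$r_+\ge-\frac12,\qquad\Psi_+\ge\Big(1-\frac{200\chi^5}{R^3\sqrt\ell}\Big)\Psi,\tag{13}$$

where $+$ denotes the next iterate.

Let $d$ be the step, with weights $w_i$ and step length $\alpha$. We use only the $v$ and $y$ rows of (4). They involve neither $t$ nor the constraints (8). These rows and claim (13) are unchanged if $u,v$ and their increments are multiplied by a positive constant, and $y$ and its increment by its square. We may therefore assume $u=1$. Then $v=r$, $p=\Lambda+r$ and $q=1-\delta r$.

*Eliminating $y$.* Put $l_i=\nabla s_i^Td/s_i$. The $y$ row says that

$$\frac{w_4l_4-\alpha}{s_4}=\frac{w_5l_5-\alpha}{s_5}.$$

Call this common value $\zeta$. Differentiating $s_4+s_5=q^2$ gives $s_4l_4+s_5l_5=2q^2l_3$. Substituting $l_i=(\alpha+\zeta s_i)/w_i$ for $i=4,5$, we find

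$$\zeta\Sigma=2q^2l_3-\alpha\Big(\frac{s_4}{w_4}+\frac{s_5}{w_5}\Big),\qquad\Sigma:=\frac{s_4^2}{w_4}+\frac{s_5^2}{w_5}\ge\frac{q^4}{2\chi}.\tag{14}$$

Define

$$a_1=\frac1{1+r},\qquad a_2=\frac{2r-1}{1-r+r^2},\qquad F=\frac{2w_4}{s_4}\ge\frac2{\chi q^2}.$$

Here $a_i=\partial_vs_i/s_i$, and $a_1+a_2=3r^2/(1+r^3)$. Since $\partial_v(s_4+s_5)=-2\delta q$, the $v$ row is

$$\sum_{i=1}^2a_i(w_il_i-\alpha)+F\,\nabla p^Td=\frac\delta q\,(w_3l_3-\alpha+2q^2\zeta)=\frac\delta q\,(C_1l_3-C_2\alpha).\tag{15}$$

By (14), the positive coefficients on the right are

$$C_1=w_3+\frac{4q^4}\Sigma\le9\chi,\qquad C_2=1+\frac{2q^2}\Sigma\Big(\frac{s_4}{w_4}+\frac{s_5}{w_5}\Big)\le5\chi^2.$$

*The forced change in $v/u$.* Write the increments of $u$ and $v$ as $-\xi$ and $-r\xi+h$. Descent and strict feasibility give $0\le\xi<1$. Direct calculation gives

$$r_+=r+\frac h{1-\xi},\qquad\nabla p^Td=-p\xi+h,$$

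$$l_1=-\xi+a_1h,\qquad l_2=-2\xi+a_2h,\qquad l_3=-\xi-\delta h/q.$$

After division by $F$, equation (15) becomes

$$Gh=D\xi+\alpha S,\tag{16}$$

where

$$G=1+\frac{w_1a_1^2+w_2a_2^2+C_1\delta^2/q^2}F,\qquad D=p+\frac{w_1a_1+2w_2a_2-C_1\delta/q}F,$$

$$S=\frac1F\Big(\frac{3r^2}{1+r^3}-\frac{C_2\delta}q\Big).$$

For $r\ge-1/2$ we have $0<a_1\le2$, $|a_2|\le2$ and $q^2\le2$. Each of $1/F$, $1/(Fq)$ and $1/(Fq^2)$ is therefore at most $\chi$. Moreover, $p\ge\Lambda/2\ge10\chi^2$ and $\delta\le1/(400\chi^4)$. It follows that

$$1\le G\le10\chi^2,\qquad D\ge p-5\chi^2\ge p/2,\qquad S\ge-5\chi^3\delta.$$

These bounds hold however small $q$, $s_4$ or $s_5$ may be. Since $\xi\ge0$ and $0\le\alpha\le1$, equation (16) yields

$$h\ge\frac{p\xi}b-5\chi^3\delta.\tag{17}$$

*Invariance of $r\ge-1/2$.* Only $h<0$ needs consideration. In this case (16) forces $S<0$. For $-1/2\le r\le-1/4$, however, $q\ge1$ and

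$$\frac{3r^2}{1+r^3}\ge\frac3{16}>5\chi^2\delta\ge\frac{C_2\delta}q.$$

Hence $r>-1/4$. Inequality (17) gives $\xi\le100\chi^5\delta/p\le1/2$ and $h\ge-5\chi^3\delta$. Thus $r_+\ge-1/4-10\chi^3\delta\ge-1/2$.

*Change in the potential.* Bernoulli's inequality and (17) give

$$\frac{\Psi_+}\Psi=(1-\xi)\Big(1+\frac h{p(1-\xi)}\Big)^b\ge1-\xi+\frac{bh}p\ge1-\frac{100\chi^5\delta}p.$$

Using $p\ge R\sqrt\ell/2$ and $\delta\le R^{-2}$ proves (13).

The starting point has $r=-1/R$, so (13) applies at every step. By (12), the factor $(\Lambda+r)^b=(p/u)^b$ varies by at most $\Xi^b$ over the strictly feasible set. Finally, $R^3\sqrt\ell\ge K^3\sqrt m/(32^3\sqrt2)$ and $200\cdot32^3\sqrt2<10^7$. This proves (b). □

**Corollary 4.4 (Sharp iteration orders)** *Fix $\chi\ge1$, and take the instance and a starting point from Theorem 4.3. Let $0<\varepsilon\le\Xi^{-40\chi^2}$. The least number of steps needed to reach $f(x_k)\le\varepsilon f(x_0)$ is*

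$$\Theta\big(K\sqrt m\log(1/\varepsilon)\big)\quad\text{for feasible chains},$$

$$\Theta\big(K^3\sqrt m\log(1/\varepsilon)\big)\quad\text{for }\chi\text{-admissible runs}.$$

*The constants depend only on $\chi$. The exact-Hessian iteration of Theorem 3.1 reaches the same target in $O(K^2\sqrt m\log(1/\varepsilon))$ steps.*

*Proof* Both prefactors in Theorem 4.3 are at least $\sqrt\varepsilon$, and both subtracted fractions are at most $1/2$. Taking logarithms gives the lower bounds.

Since $\nu\ge\sqrt m$, Theorem 3.1(i) gives $f(x_k)\le2\nu/t_k$. The target is reached once $t_k\ge2t_0/\varepsilon$. This proves both Newton upper bounds. By Theorem 3.1(iii), keeping every $\lceil\Gamma K\rceil$-th iterate and the last one gives a feasible chain of the stated length. □

**Scope of the construction.** The step estimates in Theorem 4.3 never use (8). Deleting the repeated constraints therefore leaves both inequalities in force. Their only purpose is to make the excess small.

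The origin is a degenerate optimum, but the estimates do not depend on reaching it. Add the constraint $u\ge u_{\min}>0$. Only the $\sigma$ term in (10) changes, and its second derivative at the new critical point is at least $tu\ge\nu$. The excess bound and inequalities (a) and (b) remain valid, with $m$ still counting the constraints (7)–(8). The arc then converges to a nonisolated minimizer with one active constraint and multiplier one.

## 5 Discussion and conclusion

A bound on the excess along a central arc gives an iteration count with no dependence on Lipschitz constants or dimension. In the parameter range of Corollary 4.4, the worst-case number of convex models is linear in $1+\kappa$, as the local rate suggests. The worst-case number of convexified Newton descent steps is cubic. Among admissible runs, no choice of barrier parameters, step lengths or safeguarded multipliers improves on Algorithm 1 by more than a constant factor on the constructed family.

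The upper bound assumes a start on the arc and a known bound on its excess. The cubic lower bound uses the least corrections, strict feasibility, objective descent and step lengths at most one. The filter algorithm of [1] also permits infeasible slacks, objective increases, diagonal shifts and restoration, and runs that use these are outside the theorem. For exact-Hessian Newton steps, we have not determined whether the exponent two is optimal.
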